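# UNIQUENESS OF SOLUTION IN THE LINEAR PROGRAM OF A RANDOM SIGN GAME

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear program of an $n\times n$ matrix game with independent, equiprobable payoffs $\pm1$ is shown to have more than one solution with probability $\big((3+2\sqrt2)/8+o(1)\big)^n$. With probability exponentially close to one, each player uses about half of the pure strategies.

---

This paper determines how often the linear program of a square game with random $\pm1$ payoffs fails to have a unique solution. Dantzig [2] gave a sufficient condition for uniqueness in linear programming. Mangasarian [1] gave conditions that are also necessary, one of which is that the solution survive all small perturbations of the cost. When the payoffs have a density, uniqueness holds almost surely [3]. Discrete payoffs produce exact ties, and the question becomes quantitative. For linear equations it is the singularity problem for sign matrices, studied by Komlós [4] and by Kahn, Komlós and Szemerédi [5]. Tikhomirov [6] found the rate $(1/2+o(1))^n$, and Hu, Song and Wu [7] found the leading term. For homogeneous inequalities, Tikhomirov [8] showed that Wendel's formula [9] holds for symmetric subgaussian data up to an exponentially small error. A game raises two further difficulties. Its optimal basis is selected, in size as well as position, from exponentially many candidates. Its law is also changed by the sign reversals on which Wendel's formula rests.

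There are two results. Theorem 1 gives the exact exponential rate of nonuniqueness, which we have not found in earlier work. It also shows that Dantzig's condition fails at the same rate. Theorem 2 is a law of large numbers for the number of pure strategies used. For Gaussian payoffs this number was studied by Faris and Maier [10] and by Jonasson [11], who showed that its mean is $(1/2+o(1))n$; see [12] for recent work on the value. The arithmetic input to our proof is Tikhomirov's counting theorem, and Lemma 2 adapts the methods of [6,16]. Counting equilibria by integration over strategies is familiar for Gaussian games [17]. Lemma 5 is a version of it for discrete payoffs.

A *sign* vector or matrix will have independent entries equal to $\pm1$ with probability $1/2$ each. Let $A$ be an $n\times n$ sign matrix and $\mathbf 1$ a vector of ones. The column player solves

$$\text{Minimize }\ \omega\quad\text{subject to}\quad Ay\le\omega\mathbf 1,\quad \mathbf 1^Ty=1,\quad y\ge0, \tag{1}$$

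and the row player solves the dual problem

$$\text{Maximize }\ \omega\quad\text{subject to}\quad A^Tx\ge\omega\mathbf 1,\quad \mathbf 1^Tx=1,\quad x\ge0. \tag{2}$$

Their common value is $v$. Replacing $A$ by $-A^T$ exchanges the players and preserves the law of $A$.

Let $x$ be an extreme optimal strategy in (2), with support $I$. Call column $j$ *tight* if $(A^Tx)_j=v$. Since $(x,v)$ is a vertex, the vectors $(A_{Ij},-1)$ with $j$ tight have rank $|I|$. Call $x$ *degenerate* if more than $|I|$ columns are tight. If $x$ is not degenerate these vectors are independent, and complementary slackness determines $y$. This is Dantzig's condition. Put

$$\lambda=\frac1{\sqrt2},\qquad \theta=\frac{(1+\lambda)^2}{4}=\frac{3+2\sqrt2}{8}=0.7285\ldots$$

**Theorem 1** *Let $A$ be an $n\times n$ sign matrix. As $n\to\infty$, each of the following events has probability $(\theta+o(1))^n$:*

*(i) Problem (1) has more than one solution.*

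*(ii) Problem (2) has a degenerate extreme optimal strategy.*

We have seen that (i) implies (ii). So it suffices to bound the probability of (i) from below and that of (ii) from above. The upper bound needs six lemmas.

We write $\xi$ for a sign vector, $\gamma$ for a standard normal variable, $\Phi$ for its distribution function, and $\|\cdot\|$ for the Euclidean or spectral norm. Let $\mathcal L(x,t)=\sup_u P\{|\xi^Tx-u|\le t\}$. The following facts are known.

**(a)** For each $M$ there is $C$ such that a sign matrix with at most $n$ rows and columns has norm above $C\sqrt n$ with probability at most $e^{-Mn}$; see [6, Lemma 3.4].

**(b)** If a random subspace of $R^N$ has dimension at most $r$, and its law is invariant under sign changes of coordinates, then it meets the open positive orthant with probability at most $P\{\mathrm{Bin}(N,\frac12)\le r\}$. This follows from the count of orthants used in [9].

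**(c)** If one component of $x$ exceeds $t$ in absolute value then $\mathcal L(x,t)\le1/2$, and if three do then $\mathcal L(x,t)\le3/8$ [13]. There is an absolute $c>0$ with $\mathcal L(x,c)\le1/2$ for all unit vectors $x$ [6, (3)].

**(d)** Let $X\in R^k$ have independent components distributed as $\xi^Tx$, and let $\Pi$ be an orthogonal projection of rank $r$. Then $P\{\|\Pi X\|\le t\sqrt r\}\le(C\mathcal L(x,t))^r$ [15]. If $\|x\|=1$ and $r\ge0.6k$, then $P\{\|\Pi X\|\le\sqrt k/2\}\le2e^{-c_1k}$ [14]. Both constants are absolute.

**(e)** Given $\delta,\eta\in(0,1)$ and $K\ge1$, there is $\Lambda\ge16$ with the following property. Fix any $M$, let $m$ be large, and let $N$ be a power of two with $16\le N\le2^{(1-\eta)m}$. Then at most $e^{-Mm}N^m$ integer vectors $y\in R^m$ have $\|y\|_\infty\le KN$, at least $\delta m$ components above $N/4$ in absolute value, and $\mathcal L(y,\sqrt m)\ge\Lambda/N$. This is [6, Corollary 4.3], summed over the positions of the large components. Note that $\Lambda$ does not depend on $M$.

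**Lemma 1** *There are absolute constants $C_0,\delta_0>0$ such that, outside an event of probability $O(0.6^n)$, we have $\|A\|\le C_0\sqrt n$ and $|v|\le C_0/\sqrt n$, and no $y$ with at most $\delta_0n$ nonzero components makes $(1-\delta_0)n$ components of $Ay$ negative. The same holds for $-A^T$.*

**Proof** By (a), we may assume $\|A\|\le C\sqrt n$. The assertion about sparse $y$ follows, for small $\delta_0$, from (b) and a union bound over the rows and the support.

Suppose $v<-C/(\delta_0\sqrt n)$. Split an optimal $y$ as $y'+y''$, where $y'$ contains the components above $1/(\delta_0n)$. Then $\|Ay''\|^2\le C^2/\delta_0$. So $|(Ay'')_i|\ge|v|$ for at most $\delta_0n$ rows, and $Ay'$ is negative in all others. This has just been excluded. The case $v>0$ is symmetric. □

**Lemma 2** *Let $0<\varepsilon,\eta<1/3$. There is $C_1$ such that, outside an event of probability $O(0.6^n)$, every extreme optimal strategy $x$ of either player with $k\ge\varepsilon n$ positive components has these properties.*

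*(i) Deleting at most $n^{1/10}$ of its largest components leaves a vector $x'$ with $\|x'\|_\infty\le C_1n^{-1/20}\|x'\|$.*

*(ii) $\mathcal L(x,0)\le2^{-(1-\eta)^2k}$.*

*(iii) At most $k+C_1$ pure strategies of the opponent are tight.*

**Proof** Consider the row player. Fix the support $I$ and a set $J_0$ of $k$ tight columns, and put $B=A_{IJ_0}^T$, so that $Bx$ is a multiple of $\mathbf 1$. There are at most $4^n$ choices. It therefore suffices to prove (i) and (ii) for each choice with failure probability $e^{-Mk}$, where $M$ is as large as we please. By Lemma 1 we work on the event $\|B\|\le K_0\sqrt k$, with $K_0\ge1$.

Consider disjoint sets $D_1,\dots,D_L$ of total size at most $k/3$ and unit vectors $u_l$ supported on $D_l$. Call this system *bad* if each $Bu_l$ is within $\sqrt k/4$ of the span of $\mathbf 1$ and the columns in $D_1\cup\dots\cup D_{l-1}$. Approximate the $u_l$ by nets of mesh $1/(4K_0)$ and apply the second part of (d) successively. A bad system exists with probability at most

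$$(L+1)^k(12K_0)^k(2e^{-c_1k})^L.$$

Fix $L$ large enough for this to be negligible.

Let $T_i$ be the norm of $x$ after its $i$ largest components are deleted. Let $\nu=1/(8K_0)$ and $1\le d\le k/(3L)$. If $T_{ld}\le\nu T_{(l-1)d}$ for $l=1,\dots,L$, then the normalized consecutive blocks of $d$ components form a bad system. Hence $T_{ld}>\nu T_{(l-1)d}$ for some $l\le L$. Deleting the $ld$ largest components then leaves $x'$ with

$$\|x'\|_\infty\le T_{(l-1)d}/\sqrt d\le\|x'\|/(\nu\sqrt d).$$

The choice $d=\lfloor n^{1/10}/L\rfloor$ gives (i).

For (ii) take $d=\lfloor\eta k/L\rfloor$. After scaling, $x'$ is a unit vector in $R^m$, where $m\ge(1-\eta)k$ and $\|x'\|_\infty\le K/\sqrt m$. In particular at least $3m/(4K^2)$ of its components are at least $1/(2\sqrt m)$. Fix the deleted positions, in at most $2^k$ ways, and condition on their columns. Let $B'$ consist of the other columns. Then $\Pi B'x'=0$ for a fixed projection $\Pi$ of rank $m-1$. Since $\mathcal L(x,0)\le\mathcal L(x',0)$, we must exclude $\mathcal L(x',0)>2^{-(1-\eta)m}$.

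Every $y\in R^m$ has an integer rounding $\tilde y$ with

$$\|y-\tilde y\|_\infty\le1,\qquad \mathcal L(\tilde y,\sqrt m)\ge\tfrac38\mathcal L(y,\sqrt m).$$

Indeed, independent unbiased rounding changes each $\xi^Ty$ by at most $\sqrt m$ with probability at least $3/4$. Some rounding therefore has $\mathcal L(\tilde y,2\sqrt m)\ge\frac34\mathcal L(y,\sqrt m)$.

Take $\Lambda$ from (e), with parameters $3/(4K^2)$, $\eta/2$ and $2K$. Let $N_0$ be the least power of two above $3\Lambda2^{(1-\eta)m}$. Round $N_0\sqrt m\,x'$, then halve and round repeatedly. For $N=N_0,N_0/2,\dots,1$ this gives integer vectors $y_N$ with $\|y_N-N\sqrt m\,x'\|_\infty\le2$.

The inequality $\mathcal L(y_N,\sqrt m)\ge\Lambda/N$ holds for $N=N_0$. Take the smallest $N$ for which it holds. Then $N\ge16$, and its failure at $N/2$ gives $\mathcal L(y_N,\sqrt m)\le6\Lambda/N$. Also $\|\Pi B'y_N\|\le2K_0\sqrt{km}$. For each fixed integer vector with this bound on $\mathcal L$, the last event has probability at most $(C'/N)^{m-1}$ by (d). Fact (e) leaves at most $e^{-M'm}N^m$ candidates, where $M'$ is arbitrary and $C'$ does not depend on it. Summing over the candidates and over $N\le2^m$ proves (ii).

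For (iii), choose $J_0$ so that $A_{IJ_0}$ determines $(x,v)$ up to scale. The other columns are independent of this submatrix. When (ii) holds, $C_1$ of them are tight with probability at most $(n2^{-\varepsilon n/3})^{C_1}$. For large $C_1$ this is below $8^{-n}$. □

Call $A$ *regular* if it lies outside the exceptional events of Lemmas 1 and 2.

**Lemma 3** *For each $\eta>0$ there is $\varepsilon>0$ such that, for large $n$, the probability that some extreme optimal strategy has at most $\varepsilon n$ positive components is at most $e^{\eta n}\theta^n$.*

**Proof** Call such a strategy sparse, and call a factor harmless if it is at most $e^{\varepsilon'n}$, where $\varepsilon'\to0$ with $\varepsilon$. Assume that $A$ is regular and, by symmetry, that $x$ is sparse. Let $y$ be an extreme optimal strategy in (1).

Rescale so that $\|x\|=1$, and take $c$ from (c). For small $\varepsilon$ we have $|v|\|x\|_1\le C_0\sqrt\varepsilon\le c/2$. Choose $x^0$ within $\varepsilon$ of $x$ from a net of sparse unit vectors, and put $h=A^Tx^0$. By the norm bound, $h$ and $A^Tx$ differ by at most $c/2$ outside a set $X$ of at most $\varepsilon n$ columns. Outside $X$ we thus have $h_j\ge-c$, and $|h_j|\le c$ if $y_j>0$. The number of choices of $x^0$ and $X$ is harmless. For fixed $x^0$,

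$$p=P\{|h_j|\le c\}\le\tfrac12,\qquad P\{h_j>c\}=(1-p)/2.$$

If $y$ is also sparse, approximate it in the same way. The two families of inequalities involve disjoint entries once we omit the rows and columns in the supports of the two net points. Their probability is at most $(3/4)^{2n}$ times a harmless factor.

If $y$ is not sparse, note that $v\le0$ by Lemma 1. Let $T=X\cup\{j:|h_j|\le c\}$. We claim that, after at most $C_1+1$ rows are deleted, some vector positive on $T$ and zero elsewhere makes all remaining rows negative. For $v<0$, perturb $y$. For $v=0$, let $J$ be the support of $y$. There are at most $|J|+C_1$ tight rows, and their restrictions to $J$ have rank at least $|J|-1$. Keep a maximal independent subset of them, perturb $y$ on $J$ to make these negative, and then make it positive on $T$.

Delete also the rows supporting $x^0$, and condition on them. Let $A'$ be the remaining $n'\times t$ matrix with columns in $T$. Apply (b) to the subspace $\{(y,-A'y)\}$. The probability of the claimed event is at most

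$$P\{\mathrm{Bin}(n'+t,\tfrac12)\ge n'\}\le\Big(\frac{1+\lambda}2\Big)^{n'}\Big(\frac{1+\sqrt2}2\Big)^t.$$

Averaging over $h$, each column outside $X$ contributes

$$\frac{1-p}2+p\,\frac{1+\sqrt2}2\le\frac{1+\lambda}2.$$

The total is $\theta^n$ times a harmless factor. □

For strategies of large support we shall integrate over approximate solutions. The next lemma shows that the two strategies lose volume if their ratios of $1$-norm to $2$-norm differ. Define

$$V(\rho)=\min\Big\{\frac{1.14}{1+\rho},\ \max\Big(1-\frac{\rho^2}3,\ 0.52\Big)\Big\},\qquad \rho(s,t)=\max\Big(\frac st,\frac ts\Big)-1.$$

**Lemma 4** *For $0<s\le1$, let $U_s\subset R^k$ consist of the points within distance $2r$ of a nonnegative unit vector $x$ with $|\mathbf 1^Tx/\sqrt k-s|\le r$. Given $\eta>0$, for small $r$ and large $k$, uniformly in $s,t$,*

$$\operatorname{vol}U_s\cdot\operatorname{vol}U_t\le\Big[\big(V(\rho(s,t))+\eta\big)\frac{\pi e}{2k}\Big]^k.$$

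**Proof** Put $\operatorname{rad}U=(\operatorname{vol}U)^{1/k}\sqrt{2k/(\pi e)}$. We omit additive errors that vanish uniformly as $k\to\infty$ and then $r\to0$.

Let $x_+$ and $x_-$ denote positive and negative parts. On a set where $\|x\|\le R$ and $\|x_-\|\le2r$, the function

$$\exp\big(k/2-k\|x_+\|^2/(2R^2)+4rk-k\|x_-\|^2/r\big)$$

is at least one. Integrating it coordinatewise shows that the set has radius at most $R$. Replacing the first two terms by $k-\sqrt k\,\mathbf 1^Tx_+/(s+3r)$ gives $\operatorname{rad}U_s\le\sqrt{2e/\pi}\,s$. Projecting orthogonally to $\mathbf 1$ gives $\operatorname{rad}U_t\le2\sqrt{1-t^2}$.

Let $s=\cos\alpha\le t=\cos\beta$, with $\alpha,\beta\in[0,\pi/2)$. Points of $(U_s+U_t)/2$ have norm at most $\cos\frac{\alpha-\beta}2$. By the Brunn–Minkowski inequality and the preceding estimates, $\operatorname{rad}U_s\cdot\operatorname{rad}U_t$ is at most

$$V_0=\min\Big\{\cos^2\tfrac{\alpha-\beta}2,\ \sqrt{2e/\pi}\;s\,\min\big(1,2\sqrt{1-t^2}\big)\Big\}.$$

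Since $t\min(1,2\sqrt{1-t^2})\le\sqrt3/2$, we have $V_0\le1.14/(1+\rho)$. This is at most $1-\rho^2/3$ for $0.15\le\rho\le1.2$, and at most $0.52$ for larger $\rho$.

Finally suppose $\rho\le0.15$ and $V_0>1-\rho^2/3$. Then $s>0.754$ and $\cos\frac{\alpha+\beta}2\ge s(1+\rho/2)>0.76$. Hence

$$\sin^2\tfrac{\alpha-\beta}2=\frac{\rho^2s^2}{4\sin^2\frac{\alpha+\beta}2}\ge\frac{\rho^2}3,$$

a contradiction. □

Say that a vector $u$ *fits* a set $I$, with tolerance $\tau$, if apart from at most $\tau n$ indices we have $u_i\le\tau$ for all $i$ and $|u_i|\le\tau$ for $i\in I$. Put

$$\Psi(h,I)=\prod_{i\in I}\big(e^{-h_i^2/4}+\eta\big)\prod_{i\notin I}\big(2\Phi(-h_i)+\eta\big).$$

**Lemma 5** *Given $\varepsilon,\eta\in(0,1)$, there is $\tau>0$ such that the following holds for large $n$. Let $B$ be an $m\times m'$ sign matrix, $m,m'\le n$. Fix sets $I,J$ of $k\ge\varepsilon n$ rows and columns, vectors $h,h'$, and $s,t\in(0,1]$. Consider nonnegative unit vectors $x,y$ supported in $I,J$, with components at most $n^{-1/25}$, and with $\mathbf 1^Tx/\sqrt k$ and $\mathbf 1^Ty/\sqrt k$ within $1/n$ of $s$ and $t$. The probability that, for some such pair, $By+h$ fits $I$ and $-B^Tx+h'$ fits $J$ is at most*

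$$e^{\eta n}\,2^{-m-m'}\big(V(\rho(s,t))+\eta\big)^k\,\Psi(h,I)\,\Psi(h',J). \tag{3}$$

**Proof** The bound (3) is at least $(\eta/2)^{3n}$. So by (a) we may assume $\|B\|\le C\sqrt n$, with $C$ depending on $\eta$. Take $\zeta>0$ small compared with $\eta^2$. We may also assume

$$\det(B_{IJ}^TB_{IJ}+\zeta^2kI_k)\le k!\,e^{3\zeta k}. \tag{4}$$

To see this, write a minor of order $j$ as a product of successive distances to subspaces. Even moments of linear forms in $\xi$ are bounded by the Gaussian ones. Averaging over directions, the same holds for even moments of these distances. Thus the squared minor has $L^q$ norm at most $\prod_{i\le j}(i+2q)\le j!(k+1)^{2q}$ for each positive integer $q$. Expanding in minors, the left side of (4) has $L^q$ norm at most

$$(k+1)^{2q}\sum_j\binom kj^2j!\,(\zeta^2k)^{k-j}\le(k+1)^{2q}k!\,e^{2\zeta k}.$$

Markov's inequality with $q=\lceil\sqrt k\rceil$ shows that (4) fails with superexponentially small probability.

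Choose a smooth $f_1$ with $1_{u\le0}+\zeta\le f_1(u)\le1_{u\le\zeta}+\zeta$. Next choose $r$ sufficiently small. Put $f_0=\varphi+\zeta$, where $\varphi$ is the centered normal density with standard deviation $\zeta r$. The logarithms of $f_0,f_1$ and their first three derivatives are bounded. Define

$$F(y)=\prod_{i\in I}f_0((By+h)_i)\prod_{i\notin I}f_1((By+h)_i),$$

and define $G(x)$ likewise from $-B^Tx+h'$ and $J$. Let $Z$ be the integral of $G(x)F(y)$ over the part of $U_s\times U_t$ on which all components are at most $2n^{-1/25}$ in absolute value.

We first bound $Z$ below when a pair $x,y$ as in the lemma exists. For small $\tau$, replacing $By+h$ by a vector that fits exactly changes $\log F(y+\Delta)$ by at most $\zeta n$, whatever $\Delta$ is. For $\|\Delta\|\le2r$ we have $\|B\Delta\|_1\le2Crn$. So, for small $r$,

$$F(y+\Delta)\ge e^{-2\zeta n}\prod_{i\in I}\varphi((B\Delta)_i).$$

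Multiply the last product by $\exp(-k\|\Delta\|^2/(2r^2))\le1$. The result is a Gaussian weight on $R^J$ with covariance at most $(r^2/k)I_k$. Its total mass is the determinant in (4) to the power $-1/2$. At least half of this mass satisfies $\|\Delta\|\le2r$ and $\|\Delta\|_\infty\le n^{-1/25}$. The same argument applies to $G$, and so

$$Z\ge e^{-8\zeta n}/k!. \tag{5}$$

We next bound $E[G(x)F(y)]$ for fixed $x,y$ in the domain of integration, using Lindeberg's replacement method. As a function of the entry $B_{ij}$, the logarithm of $GF$ has $l$th derivative $O((|x_i|+|y_j|)^l)$ for $l\le3$. By Taylor's formula, replacing this entry by a standard normal variable changes the expectation by a factor $1+O((|x_i|+|y_j|)^3)$. The product of these factors is $e^{o(n)}$. We may therefore take $B$ Gaussian.

The factors $f_1$ are now independent of each other and of $B_{IJ}$. The norms of $x,y$ are within $2r$ of one, so the $i$th such factor of $F$ has mean at most $\Phi(-h_i)+O(\zeta)$.

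Let $F_0,G_0$ be the products of the factors $f_0$. They are conditionally independent given $w=x^TBy/(\|x\|\|y\|)$. Put $f(w)=E[F_0\mid w]$. Then

$$Ef\le(2\pi)^{-k/2}\prod_{i\in I}\big(e^{-h_i^2/2}+O(\zeta)\big),\qquad \sup f\le e^{O(\sqrt n)}(2\pi)^{-k/2}(1+O(\zeta))^k.$$

For the second bound, add to $w$ an independent standard normal variable. With constant probability this changes $\log F_0$ by $O(\sqrt n)$, and it makes the components of $B_{IJ}y$ independent with variance $\|y\|^2$. The Cauchy–Schwarz inequality and $Ef^2\le\sup f\cdot Ef$ now give

$$E[F_0G_0]\le e^{O(\zeta)n}(2\pi)^{-k}\prod_{i\in I}\big(e^{-h_i^2/4}+O(\sqrt\zeta)\big)\prod_{j\in J}\big(e^{-h_j'^2/4}+O(\sqrt\zeta)\big).$$

Multiply by the means of the other factors and by the volume in Lemma 4. Markov's inequality, (5) and Stirling's formula yield (3). □

The components removed in Lemma 2(i) cannot be treated as Gaussian. They enter through the following quantities. Let $p\ge0$ lie in $R^d$, $d\ge3$, and put $H=\xi^Tp$. Let $\chi$ be either the constant $1$, or twice the indicator of $\{\xi^Tz=0\}$ for some $z\ne0$ with $\mathbf 1^Tz=0$. Thus $E\chi\le1$. Define

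$$W(\mu,\alpha)=E\big[\mu\chi e^{-(\alpha-H)^2/4}+2\Phi(\alpha-H)\big].$$

**Lemma 6** *Let $W,W'$ be two such functions, with data $(p,\chi)$ and $(p',\chi')$, where at least one of $\chi,\chi'$ is the constant $1$. Let $a,b,\rho\ge0$. Then*

$$W(\lambda V(\rho),-a)\;W'(\lambda,b)\le(1+\lambda)^2=2.9142\ldots \tag{6}$$

*if either (i) $b\le(1+\rho)a$, or (ii) $\|p'\|_1/(2d^2)\ge b+C_2$, where $C_2$ is an absolute constant.*

**Proof** Put $\kappa=\sqrt{2/\pi}$ and $V=V(\rho)$. Averaging over $\pm\xi$ gives $W(\mu,\alpha)=1+E[\mu\chi S_\alpha(H)+N_\alpha(H)]$, where

$$S_\alpha(h)=e^{-(\alpha^2+h^2)/4}\cosh\frac{\alpha h}2,\qquad N_\alpha(h)=\kappa e^{-h^2/2}\int_0^\alpha e^{-t^2/2}\cosh(th)\,dt.$$

For $a\ge0$, $N_a(h)=P\{|\gamma+h|\le a\}$ decreases in $|h|$. For $c\ge0$ put

$$M_c(a)=\sup_h[\lambda S_a(h)-cN_a(h)]\ge0.$$

This is nonincreasing in $a$. Indeed, the bracket is the average of $f(h-a)$ and $f(-h-a)$, where $f(u)=\lambda e^{-u^2/4}+c(2\Phi(u)-1)$ increases for $u\le0$. If $a'>a$ and $h'\ge0$, compare with $h=\max(0,h'-a'+a)$.

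*The second factor.* Let $g(u)=\lambda e^{-u^2/4}+2\Phi(u)$. This function is concave on $[0,\sqrt2]$. Its only critical point is a maximum near $1.39$, where $g<2.272$. For $b\le\sqrt2$ we have $S_b(h)\le e^{-b^2/4}$. Hence

$$W'(\lambda,b)\le\begin{cases}g(b)&\text{if }b\le\sqrt2,\\ 2.272&\text{if }b\le\sqrt2\text{ or }\chi'=1,\\ 2+M_0(\sqrt2)<2.43&\text{if }b>\sqrt2.\end{cases} \tag{7}$$

*The first factor.* It is at most $1+V\,E[\lambda\chi S_a(H)-N_a(H)]$. We claim that this expectation is at most

$$\ell(a)=\max\big\{\tfrac12(M_{1/2}(a)+M_{3/2}(a)),\ \tfrac34M_{1/2}(a)\big\}.$$

If $\chi=1$, it is at most $M_1(a)\le\ell(a)$. If $z$ has at least three nonzero components, use $E\chi\le3/4$ and $N_a\ge\chi N_a/2$. Otherwise we may suppose that $\chi$ is twice the indicator of $\{\xi_1=\xi_2\}$. Condition on $R=|\sum_{j>2}p_j\xi_j|$ and put $u=p_1+p_2$. Always $|H|\le R+u$, and so

$$E[\chi S_a]=\tfrac12S_a(R-u)+\tfrac12S_a(R+u),\qquad EN_a\ge\tfrac14N_a(R-u)+\tfrac34N_a(R+u).$$

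The claim follows.

*Bounds on $\ell$.* For $a\le1$ put $D=\lambda e^{-a^2/4}$, $E_0=2\Phi(a)-1$, $r=1-a^2/2$ and $u=e^{-h^2/4}$. The mean of $t^2$ under the weight $e^{-t^2/2}$ on $[0,a]$ is at least $a^2/4$, because the weight varies by a factor less than two. Jensen's inequality in $t^2$ gives $N_a(h)\ge E_0u^2\cosh(ah/2)$. Also $u\cosh(ah/2)\le u^r$. Therefore

$$M_c(a)\le\max_{0\le u\le1}u^r(D-cE_0u). \tag{8}$$

The maximum is at $u=1$ if $rD\ge(1+r)cE_0$. This holds for $c=3/2$, $a\le0.28$, and for $c=1/2$, $a\le0.7$. By monotonicity it is enough to check the endpoints, where it reads $0.666\ge0.649$ and $0.472\ge0.453$. At $a=1$, (8) gives $M_1(1)<0.191$.

Next, $E_0\ge\kappa ae^{-a^2/6}$, so $N_a\ge\kappa aS_a^2\,[1-a^2(h^2/8-1/3)]$. Maximizing over $h$ in $S_a^2\le e^{r-1-rh^2/2}$ gives

$$S_a^2\,(h^2/8-1/3)\le e^{-2-r/3}/(4r)<0.0574.$$

It follows that, for $a\le1$,

$$M_c(a)\le Q(c\kappa a)+0.046\,ca^3,\qquad Q(t)=\max_{0\le S\le1}(\lambda S-tS^2)\le\frac1{8t}. \tag{9}$$

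We deduce that $\ell\le\bar\ell$, where

$$\bar\ell(a)=\begin{cases}D-E_0,&a\le0.28,\\ 0.615-0.465a,&0.28<a<0.7,\\ 0.28,&a\ge0.7.\end{cases}$$

The first line follows from (8) and $D\ge2.5E_0$. The third follows from $M_{1/2}(0.7)<0.368$ and $M_{3/2}(0.7)<0.173$.

For the second line, Taylor's formula gives $M_{1/2}\le D-E_0/2\le\lambda-\kappa a/2-0.11a^2$. Three quarters of this quadratic lies below the stated line. By (9), the other term of $\ell$ is at most the convex function $\frac12[\lambda-\kappa a/2+Q(3\kappa a/2)]$. Its endpoint values are below $0.484$ and $0.289$, and so it too lies below the line.

*Proof under (i).* Suppose first that $\chi'\ne1$ and $b>\sqrt2$. Then $\chi=1$ and $V\le1.14a/\sqrt2$. By (9), $VM_1(a)<0.17$ for $a\le1$, while $M_1(a)<0.191$ for $a\ge1$. So the product in (6) is below $1.191\cdot2.43<2.9$.

In all other cases the second factor is at most $2.272$. Put $w=V\bar\ell(a)$. If $w\le0.28$, the product is below $2.91$. Assume $w>0.28$. Then $a<0.7$, $a\bar\ell\le0.204$, and

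$$b\le1.14\,a\bar\ell/w<\sqrt2.$$

The function $(1+\lambda)^2/g(b)-1$ is convex on $[0,\sqrt2]$. Its tangent at $b=1/2$ shows that it is at least $0.61-0.375b$. It is therefore sufficient that

$$w+0.4275\,a\bar\ell/w\le0.61.$$

The left side is convex in $w$, and is below $0.6$ at $w=0.28$. If $a>0.28$, its value at $w=\bar\ell$ is $0.615-0.0375a<0.61$. If $a\le0.28$ and $V\le0.52$, then $w\le0.37$, and its value at $0.37$ is below $0.61$.

There remains the case $a\le0.28$, $V>0.52$, in which $V\le1-\rho^2/3$. Here $g(b)\le g(a)+\kappa\rho a$, and

$$(1+\bar\ell)g(a)=(1+D)^2-E_0^2\le(1+\lambda)^2-1.21a^2,$$

since $\lambda-D\ge0.175a^2$, $2+\lambda+D\ge3.4$ and $E_0^2\ge0.62a^2$. The product in (6) is thus at most

$$(1+\lambda)^2-\big[1.21a^2-(1+\bar\ell)\kappa\,a\rho+\tfrac13\bar\ell g(a)\rho^2\big].$$

We have $0.47\le\bar\ell\le0.71$ and $g(a)\ge2.38-\bar\ell$. The bracket is nonnegative because

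$$\kappa^2(\bar\ell+2+1/\bar\ell)\le1.61(2.38-\bar\ell),$$

which holds at both endpoints and hence throughout by convexity.

*Proof under (ii).* The first factor is at most $1+\lambda$, and we show the same for the second. Order $p'$ decreasingly, and put $K=\|p'\|_1/(2d^2)$ and $\mathcal S=\{|\xi^Tp'|\le K\}$. For large $C_2$, the complement of $\mathcal S$ contributes at most $0.005$ to $W'-1$. On $\mathcal S$ the integrand is at most $1.272$, $1$ or $1.79$, according as $\chi'$ equals $1$, $0$ or $2$. The last number bounds $\sqrt2e^{-u^2/4}+2\Phi(u)-1$, whose maximum is near $u=0.915$.

If $p'_3>K$ then $P(\mathcal S)\le3/8$. Otherwise $p_1'\ge2dK$ implies $\mathcal S\subset\{\xi_1\ne\xi_2\}$. In that case $P(\mathcal S)\le1/2$ and $P(\mathcal S\cap\{\chi'=2\})\le1/4$, because $\mathbf 1^Tz=0$ prevents $z$ from being a multiple of $(1,1,0,\dots,0)$. Always $W'-1\le(1.79+1)/4+0.005<\lambda$. □

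**Proof of Theorem 1** *Upper bound for (ii).* Fix a small $\eta>0$. Choose $\varepsilon$ by Lemma 3, and $\tau$ by Lemma 5 with $\varepsilon/2$ in place of $\varepsilon$. We may assume that $A$ is regular and that all extreme optimal strategies have more than $\varepsilon n$ positive components.

Let $x$ be degenerate, and let $y$ be extreme optimal in (1). By complementary slackness and Lemma 2(iii), their support sizes differ by at most $C_1$. Let $P,Q$ be the positions deleted from $x,y$ in Lemma 2(i).

Degeneracy gives a vector $z\ne0$, supported on the tight columns, with $\mathbf 1^Tz=0$ and $(Az)_i=0$ whenever $x_i>0$. There are two types of configuration.

- In type 1, some $j_1\notin Q$ has $z_{j_1}\ne0$. The tight columns other than $j_1$ still determine $(x,v)$ up to scale.
- In type 2, $z$ is supported in $Q$.

Let $B$ be obtained from $A$ by deleting the rows $P$, the columns $Q$, and in type 1 the column $j_1$. Let $k$ be the smaller of the numbers of positive components of $x$ and $y$ that remain. Let $I,J$ index the $k$ largest remaining components of each. Rescale $x,y$ so that $\|x_I\|=\|y_J\|=1$. The components of $x_I,y_J$ are then at most $n^{-1/25}$. The components outside $P\cup I$ and $Q\cup J$ have sum $o(1)$. Define

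$$s=\frac{\mathbf 1^Tx_I}{\sqrt k},\qquad t=\frac{\mathbf 1^Ty_J}{\sqrt k},\qquad \alpha=v\|y\|_1,\qquad \alpha'=-v\|x\|_1,$$

$$h_i=A_{iQ}\,y_Q-\alpha,\qquad h'_j=-A_{Pj}^T\,x_P-\alpha'.$$

Up to $o(1)$ in each component, $By_J+h$ is nonpositive and vanishes on $I$. Likewise $-B^Tx_I+h'$ is nonpositive and vanishes on $J$.

We next reduce the parameters to finitely many values. Pad $x_P,y_Q$, and $z$ in type 2, with zeros to length $d=\lfloor n^{1/10}\rfloor$. Put $R=C_0/\sqrt\tau$. Classify configurations by the following data:

- the type, $k$, $P$, $Q$ and $j_1$;
- the values of $s,t$ to within $1/n$;
- in type 2, the set $\{\xi:\xi^Tz=0\}$;
- for each $\xi\in\{\pm1\}^d$, which multiples of $\tau/2$ in $[-R-2,R+2]$ are exceeded by $\xi^Ty_Q-\alpha$ and by $\xi^Tx_P-\alpha'$.

There are only $2^{O(d^2)}$ threshold functions on the cube, so the number of classes is $e^{o(n)}$. Fix one representative set of parameters in each nonempty class, and compute $h,h'$ from it. At most $\tau n$ components of $By_J$ exceed $R$ in absolute value, and similarly for $B^Tx_I$. Hence the two vectors still fit $I$ and $J$ with tolerance $\tau$.

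Fix a class and sets $I,J$. The matrix $B$ and the entries defining $h$ and $h'$ form three independent blocks. Condition on the last two and apply Lemma 5. Degeneracy supplies one more factor.

In type 1, condition on all columns other than $j_1$. The support of $x$ and its other tight columns differ from $I$ and $J$ in $O(n^{1/10})$ places. So there are $e^{o(n)}$ candidates for $(x,v)$, and we retain those satisfying Lemma 2(ii). Column $j_1$ is tight for one of them with probability at most $2^{-k}e^{O(\eta)n}$. The event in Lemma 5 does not involve this column. In this type put $\chi=1$.

In type 2, let $\chi$ be twice the indicator of $\{\xi^Tz=0\}$. The condition $(Az)_i=0$ for all $i\in I$ has indicator $2^{-k}\prod_{i\in I}\chi(A_{iQ})$.

Now average over $h,h'$ and sum over $I,J$. Write

$$q=E\big[\chi e^{-(\alpha-\xi^Ty_Q)^2/4}\big],\qquad N=E\big[2\Phi(\alpha-\xi^Ty_Q)\big],$$

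and define $q',N'$ from $\alpha',x_P$ with $\chi$ replaced by $1$. With $V=V(\rho(s,t))$, put

$$X^2=(V+\eta)(q+\eta)(q'+\eta),\qquad Y^2=(N+\eta)(N'+\eta).$$

The probability of the class is at most

$$e^{O(\eta)n}\;2^{-k}\cdot4^{-n}\Big[\binom nkX^kY^{n-k}\Big]^2. \tag{10}$$

Of the numbers $\alpha,\alpha'$, one is $-a\le0$ and the other is $b\ge0$. Let $p'$ be whichever of $y_Q,x_P$ goes with $b$. Recall that $|v|\le C_0/\sqrt n$. If $\|p'\|_1\le n^{1/3}$, then $b\le(1+\rho(s,t))a+o(1)$. Lemma 6(i) then applies with an error $o(1)$, since $W'$ is uniformly Lipschitz in $b$. If $\|p'\|_1>n^{1/3}$, then $b=O(n^{-1/3}\|p'\|_1)$ and Lemma 6(ii) applies. In either case (6) and the Cauchy–Schwarz inequality give

$$\lambda X+Y\le1+\lambda+O(\sqrt\eta). \tag{11}$$

Since $2^{-k}=\lambda^{2k}$, the binomial theorem bounds (10) by

$$e^{O(\eta)n}4^{-n}(\lambda X+Y)^{2n}\le e^{O(\sqrt\eta)n}\theta^n.$$

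Sum over the classes and let $\eta\to0$.

*Lower bound for (i).* Suppose the first two rows of $A$ are opposite on a set $T$ of $t$ columns and both equal $1$ elsewhere. For given $T$ this has probability $2^{-t}4^{t-n}$. Mixing these rows equally guarantees $v\ge0$. Let $a_1$ be the first row, and $A'$ the last $n-2$ rows, both restricted to $T$. Consider the subspace

$$\mathcal S=\{(y,-A'y):a_1y=0\}\subset R^{t+n-2},$$

which has dimension $t-1$. If $t\ge3$ and $\mathcal S$ meets the open positive orthant, then $v=0$ and (1) has infinitely many solutions.

Let $k=\lfloor(\sqrt2-1)n\rfloor$. Choose $k$ rows of $A'$ and $k+2$ columns in $T$. Require those rows to vanish and $y$ to be supported on those columns. By [5], with probability $1-o(1)$ this defines a line in $\mathcal S$ on which no further coordinate vanishes, because only $O(n)$ minors of orders $k+1$ and $k+2$ need be nonzero.

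The number of open orthants met by $\mathcal S$ is at least the number of such lines. Indeed, in a generic affine section each line is a simple vertex of the arrangement of coordinate hyperplanes. It is therefore the unique minimizer of a generic linear function over the closure of one adjacent region.

The law of $\mathcal S$ is invariant under sign changes of coordinates. So the probability of (i) is at least

$$\sum_t\binom nt2^{-t}4^{t-n}\cdot2^{-(t+n-2)}\cdot\frac12\binom t{k+2}\binom{n-2}k=\frac{2^{-k}}{2\cdot4^n}\binom n{k+2}\binom{n-2}k.$$

By Stirling's formula this is $(\theta+o(1))^n$. □

Symmetry between the players and [1, Theorem 1] give the following consequence.

**Corollary 1** *For an $n\times n$ sign matrix, the probability that (1) or (2) has no solution that survives all sufficiently small perturbations of its cost vector is $(\theta+o(1))^n$.*

The same estimates locate the size of the optimal basis.

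**Theorem 2** *For each $\delta>0$ there is $c>0$ such that, for large $n$, the following holds for an $n\times n$ sign matrix with probability at least $1-e^{-cn}$. Problems (1) and (2) have unique solutions, and each optimal strategy has between $(\frac12-\delta)n$ and $(\frac12+\delta)n$ positive components.*

**Proof** Uniqueness follows from Theorem 1. Repeat its upper bound for any extreme optimal pair, omitting $z$ and $j_1$ and taking $\chi=1$. This gives (10) without the factor $2^{-k}$, and (11) still holds. Both support sizes are $k+o(n)$.

For $k\le(\sqrt2-1)n$, the resulting bound is at most $e^{O(\sqrt\eta)n}2^k\theta^n$, and $2^{\sqrt2-1}\theta<0.98$.

For larger $k$ we have $k\ge\lambda(n-k)$. Since $X\le1+O(\eta)$, inequality (11) gives

$$X^kY^{n-k}\le\exp\big((X-1)(k-\lambda(n-k))+O(\sqrt\eta)n\big)\le e^{O(\sqrt\eta)n}.$$

The bound is then $e^{O(\sqrt\eta)n}\binom nk^24^{-n}$. For small $\eta$ this is exponentially small when $|k-n/2|\ge\delta n/2$. □

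**Remark 1** The constant $\theta$ is the exponential rate of $\max_k\binom nk^24^{-n}2^{-k}$. The factor $2^{-k}$ is the cost of one exact tie in a basis of order $k$. The maximum occurs near $k=(\sqrt2-1)n$, below the typical order $n/2$. This explains why $\theta$ exceeds both the singularity rate $1/2$ and the rate $1/\sqrt2$ of a tie in a basis of typical order.

**Remark 2** Theorem 1 determines the exponential rate only, and we do not determine the subexponential factor. Both theorems concern square matrices of equiprobable signs. The proof of (6) uses the cancellation of the first-order effects of a nonzero value on the rows and on the columns. It would have to be replaced for rectangular games.
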